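\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EU}{\overline{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Itot}{I_{\mathrm{tot}}}
\newcommand{\Ctot}{C_{\mathrm{tot}}}
\newcommand{\CEA}{C_{\mathrm{EA}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Semantic Security with Unreliable Entanglement Assistance:\\
The Gap to Capacity Under Interception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lederman and Pereg gave an achievable rate region for semantically secure
communication when Eve may intercept the entanglement assistance. We ask how
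much total rate this region can miss on a finite-dimensional channel. We show
that the optimal total rate is at most the midpoint between their total rate
and the entanglement-assisted capacity of the channel to Bob and Eve together.
This bound is attained to leading order. We construct measurement channels of
input dimension $d$ whose region is exactly $\{(0,0)\}$ at every blocklength,
although the excess rate $\frac12\log d-O(\log\log d)$ is achievable. Hence,
the regularized region is not the capacity region in general, and the largest
gap for entanglement-breaking channels is $(\frac12-o(1))\log d$. With quantum
outputs, we obtain a gap of $(\frac23-o(1))\log d$, and of
$(\frac13-o(1))\log d$ when Eve holds the entire environment.
\end{abstract}

\section{Introduction}
Secrecy rates are usually expressed as a difference between what Bob learns and
what Eve learns. For a classical wiretap channel, this difference is the
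capacity \cite{CK}, even under semantic security \cite{GCP}. For a quantum
wiretap channel, it becomes the capacity once it is regularized, that is,
evaluated on long blocks of channel uses \cite{Devetak,CWY}. One may therefore
expect that regularization makes any natural formula of this form tight.

Entanglement assistance can raise the communication rate \cite{BSST}, but the
resource does not always arrive. In the model of Pereg, Deppe and Boche
\cite{PDB}, Alice sends a guaranteed message at rate $R$, which Bob always
decodes, and an excess message at rate $R'$, which he decodes if he holds the
resource. Lederman and Pereg \cite{LP1,LP2} require both messages to stay
secret even if the resource ends up with Eve.

Their achievable region under semantic security is given in
\cite[Theorem 1]{LP2}. Its largest total rate $R+R'$ is the supremum of
$I(G;B)-I(G;E)$, where $G$ is a quantum reference for the input, and $B$ and
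$E$ are the outputs of Bob and Eve. This is the rate of Qi, Sharma and Wilde
\cite{QSW}, who proved that it is optimal for degraded channels. For degraded
channels, the regularized region is also the capacity region under strong
secrecy \cite[Theorem 7]{LP1}. Cai and Winter \cite{CW} give a different
multi-letter formula, for assistance by a fixed noisy state. These works leave
open how far the region of \cite{LP2}, or its regularization, can be from
capacity when the channel is not degraded.

Here, we bound this gap from both sides. Let $d$ denote the input dimension.
\begin{enumerate}
\item \emph{Upper bound:} On every channel, the optimal total rate is at most
halfway between the total rate of \cite{LP2} and the entanglement-assisted
capacity of the joint channel $A\to BE$. The gap is thus at most $\log d$, and
at most $\frac12\log d$ if the joint channel is entanglement breaking.
\item \emph{Matching example:} There are measurement channels whose regularized
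region is exactly $\{(0,0)\}$, while the excess rate
$\frac12\log d-O(\log\log d)$ is achievable. On these channels, interception
costs at most four bits compared with a passive eavesdropper.
\item \emph{Quantum outputs:} The gap can reach $\frac23\log d-O(\log\log d)$.
It can reach $\frac13\log d-O(\log\log d)$ when Eve holds the entire
environment.
\end{enumerate}

Our examples are variants of the retrocorrectable channels of Bennett et al.\
\cite{BDSS} and the rocket channels of Smith and Smolin \cite{SS} (see also
\cite{LWZG}). The idea of scrambling the data by a control input, which is read
in a random basis and can be followed through entanglement, is theirs. Those
works show that Bob learns little about a \emph{classical} reference.
Similarly, the recent examples of superactivation of private capacity
\cite{ZW,UHE,Hirche} rest on Eve learning at least as much as Bob about every
classical reference. We need this comparison for every \emph{quantum}
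reference, including one that holds the entanglement and is therefore strongly
correlated with Bob's output.

The main step in the analysis is a leftover hash lemma with a relative error.
The usual bounds \cite{RK,CGHHL,RT} measure the distance of the hash value from
uniform. They leave an additive term even when the reference is almost
uncorrelated with the input, so they do not show that a rate is exactly zero.
Our error term is proportional to the information that the reference has about
the input.

\section{Coding Definitions}
All systems are finite dimensional. Information is measured in bits, $\log$ is
to base $2$, and $h$ is the binary entropy function. A scalar in a matrix
expression stands for a multiple of the identity, and $\|\cdot\|_2$ is the
Hilbert--Schmidt norm.

A wiretap channel is a quantum channel $\mathcal N_{A\to BE}$, used without
memory. It is a \emph{measurement channel} if $B$ and $E$ are both classical
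registers. Such a channel is entanglement breaking. It is \emph{isometric} if
it is given by an isometry from $A$ to $BE$, in which case Eve holds the entire
environment.

\begin{definition}[see \cite{LP2}]
A $(2^{nR},2^{nR'},n)$ code consists of:
\begin{itemize}
\item a pure state on $G_AG_B$, of which Alice holds $G_A$,
\item an encoding channel from $G_A$ to $A^n$ for each pair
$(m,m')\in[1:2^{nR}]\times[1:2^{nR'}]$,
\item a POVM on $B^nG_B$ that estimates $(m,m')$, and a POVM on $B^n$ that
estimates $m$.
\end{itemize}
The code has error $\epsilon$ if, for every $(m,m')$, each POVM is correct with
probability at least $1-\epsilon$.
\end{definition}

We write $\rho^{m,m'}_{B^nE^nG_B}$ for the state after the $n$ channel uses.

\section{Semantic Security}
\subsection{Interception and Loss}
A code is $\delta$-secure under interception if there is a state
$\theta_{E^nG_B}$ such that
\begin{align}
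\max_{m,m'}\tfrac12\big\|\rho^{m,m'}_{E^nG_B}-\theta_{E^nG_B}\big\|_1\le\delta .
\label{eq:security}
\end{align}

\begin{definition}
A pair $(R,R')$ is achievable if, for all $\epsilon,\delta>0$ and all large
$n$, there is a $\delta$-secure $(2^{nR},2^{nR'},n)$ code with error
$\epsilon$. The closure of the set of achievable pairs is denoted by
$\mathcal C_{\mathrm{SI}}(\mathcal N)$, and the optimal total rate by
\begin{align}
\Ctot(\mathcal N)=\max\{R+R' : (R,R')\in\mathcal C_{\mathrm{SI}}(\mathcal N)\}.
\end{align}
\end{definition}

If Eve is passive and the resource can only be lost, then $G_B$ is removed from
\eqref{eq:security}. This defines the region
$\mathcal C_{\mathrm{PE}}(\mathcal N)\supseteq\mathcal C_{\mathrm{SI}}(\mathcal N)$.

\subsection{Inner Bound (Previous Work)}
The region $\mathcal R_{\mathrm{SI}}(\mathcal N)$ of \cite{LP2} consists of the
nonnegative pairs that satisfy
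\begin{align}
R\le[I(X;B)-I(X;EG_2)]_+\,,\qquad R'\le[I(G_2;B|X)-I(G_2;E|X)]_+
\label{eq:region}
\end{align}
for some input state
$\sum_xp_X(x)\ket x\bra x\otimes(\mathrm{id}\otimes\mathcal F^{(x)}_{G_1\to A})(\varphi_{G_2G_1})$,
where each $\mathcal F^{(x)}$ is a channel and $[t]_+=\max(t,0)$. Define
\begin{align}
\Itot(\mathcal N)=\sup_{\rho_{GA}}\,[I(G;B)-I(G;E)]\,,\qquad
\Itot^\infty(\mathcal N)=\sup_{n\ge1}\tfrac1n\Itot(\mathcal N^{\otimes n}).
\end{align}
Then $\Itot(\mathcal N)$ is the supremum of $R+R'$ over
$\mathcal R_{\mathrm{SI}}(\mathcal N)$. Indeed, $\Itot\ge0$, and each
difference in \eqref{eq:region} is at most $\Itot$. The sum of the two
differences is at most $I(XG_2;B)-I(XG_2;E)\le\Itot$. Conversely, a constant
$X$ and the identity encoder give the rate $I(G;B)-I(G;E)$ for any $\rho_{GA}$.

\section{Main Results}
\subsection{Upper Bound}
Let $\CEA(\mathcal N)=\max_{\rho_{GA}}I(G;BE)$. This is the
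entanglement-assisted capacity when one receiver holds both outputs
\cite{BSST}.

\begin{theorem}
\label{thm:upper}
Every wiretap channel satisfies
\begin{align}
\Ctot(\mathcal N)\le\tfrac12\big[\Itot(\mathcal N)+\CEA(\mathcal N)\big].
\label{eq:midpoint}
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:upper}. The maximum in $\CEA$ is
attained by a pure state with $\dim G=d$, so $\CEA\le2\log d$. If $\mathcal N$
is entanglement breaking, then $H(G|BE)\ge0$, so $\CEA\le\log d$. The gap
$\Ctot-\Itot$ is therefore at most $\log d$ and $\frac12\log d$, respectively.

\subsection{Example - Measured Pad Channel}
Fix an integer $q>16$ and a parameter $\eta\in(0,\frac14]$. Let $D\ge3$ be the
smallest integer with
\begin{align}
D/\ln D\ge2^{20}q\,\eta^{-5}.
\label{eq:D}
\end{align}
Thus $D=O(q\eta^{-5}\log(q/\eta))$. Each sign vector $s\in\{\pm1\}^D$ defines
an orthonormal basis of $\mathbb C^D$,
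\begin{align}
\ket{e_{s,k}}=\frac1{\sqrt D}\sum_{z\in\mathbb Z_D}s_z\,e^{2\pi ikz/D}\ket z\,,
\qquad k\in\mathbb Z_D .
\end{align}

The input of the channel $\mathcal M_{q,\eta}$ consists of a data register of
dimension $q$ and a key register of dimension $D$. The channel acts as follows.
\begin{enumerate}
\item It draws, independently, a uniform sign vector $S$, a uniformly random
function $F:\mathbb Z_D\to\mathbb Z_q$, and a bit $J$ with $\Pr(J=1)=\eta$.
\item It measures the data register in the computational basis, with outcome
$X\in\mathbb Z_q$, and the key register in the basis $\{\ket{e_{S,k}}\}$, with
outcome $K$.
\item It uses fresh randomness to set
\begin{align}
Y=\begin{cases}
X+F(K)&\text{with probability }1-\eta,\\
\text{a uniform element of }\mathbb Z_q&\text{with probability }\eta.
\end{cases}
\label{eq:Y}
\end{align}
\item Bob receives $(S,F,J)$, and also $Y$ if $J=0$. Eve receives $(S,F,J,K)$,
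and also $X$ if $J=1$.
\end{enumerate}
Typically, then, Bob receives a ciphertext and Eve receives its key.

\begin{theorem}
\label{thm:example}
Let $\mathcal M=\mathcal M_{q,\eta}$ with $\eta=1/\log q$. This is a
measurement channel of input dimension $d=qD=O(q^2\log^6q)$. It satisfies
\begin{align}
\mathcal R_{\mathrm{SI}}(\mathcal M^{\otimes n})=\{(0,0)\}\quad\text{for every }n\ge1,
\label{eq:zeroregion}
\end{align}
whereas
\begin{align}
\{0\}\times[0,\log q-4]\;\subseteq\;\mathcal C_{\mathrm{SI}}(\mathcal M)
\;\subseteq\;\mathcal C_{\mathrm{PE}}(\mathcal M)\;\subseteq\;\{0\}\times[0,\log q].
\label{eq:sandwich}
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:example}. Given a bound on the input
dimension, take the largest $q$ for which $\mathcal M$ fits. The two theorems
then determine the worst-case gap to leading order.

\begin{corollary}
Let $\Gamma(d)$ be the supremum of $\Ctot-\Itot^\infty$ over
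entanglement-breaking channels $\mathcal N_{A\to BE}$ of input dimension at
most $d$. As $d\to\infty$,
\begin{align}
\tfrac12\log d-3\log\log d-O(1)\le\Gamma(d)\le\tfrac12\log d .
\end{align}
\end{corollary}

\begin{remark}
The midpoint in \eqref{eq:midpoint} is also approached when $\Itot>0$. Use
$\mathcal M$ in parallel with a noiseless classical channel that delivers $a$
bits to Bob and nothing to Eve. The product has $\Itot=\Itot^\infty=a$ by
Lemma~\ref{lem:additive} below. It also has $\Ctot\ge a+\log q-4$ and
$\CEA\le a+\log(qD)$. Hence, for every integer $a\ge0$, the two sides of
\eqref{eq:midpoint} differ by $O(\log\log q)$.
\end{remark}

\begin{remark}
Hirche et al.\ \cite[Proposition 3.2]{HRS} showed that the completely less
noisy order implies the fully quantum less noisy order, also called
informational degradability \cite{CLS}. The two marginals of $\mathcal M$ show
that the converse fails, even if the weaker order holds for all tensor powers.
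Indeed, $I(G;E^n)\ge I(G;B^n)$ for all inputs, while
$I(X;BG_B)>I(X;EG_B)$ for the ensemble in Section~\ref{sec:code}.
\end{remark}

\subsection{Example - Quantum Pad Channels}
We now encrypt a quantum data register of dimension $q$, using two key
registers of dimension $D$. Draw $\Omega=(S_1,F_1,S_2,F_2)$, two independent
copies of $(S,F)$, and apply the unitary
\begin{align}
U_\Omega=\sum_{k_1,k_2}\Sigma_X^{F_1(k_1)}\Sigma_Z^{F_2(k_2)}
\otimes\ket{k_1}\bra{e_{S_1,k_1}}\otimes\ket{k_2}\bra{e_{S_2,k_2}}\,,
\end{align}
where $\Sigma_X\ket x=\ket{x+1}$ and $\Sigma_Z\ket x=e^{2\pi ix/q}\ket x$.

Let $\mathcal U$ be the channel given by the isometry
$\sum_\omega\sqrt{\Pr(\Omega=\omega)}\,U_\omega\otimes\ket\omega\otimes\ket\omega$.
Bob receives the data register and one copy of $\omega$. Eve receives the key
registers and the other copy. Let $\mathcal P$ be the same channel, except that
Eve's key registers are measured in the computational basis and she receives
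only the outcomes $K_1,K_2$ in their place. In both channels, $\Omega$ is
classical in the marginal of either party.

\begin{theorem}
\label{thm:quantum}
Let $\eta=1/\log^2q$, so that the input dimension is
$d=qD^2=O(q^3\log^{22}q)$. Then
\begin{align}
\Itot^\infty(\mathcal U)\le\Itot^\infty(\mathcal P)\le\frac{12}{\log q}\,,
\qquad\Ctot(\mathcal P)\ge2\log q\,,\qquad\Ctot(\mathcal U)\ge\log q .
\end{align}
Both lower bounds are achieved as excess rates in a single channel use, with
zero error and perfect secrecy under interception.
\end{theorem}

The proof is given in Section~\ref{sec:quantum}.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}
Consider a $\delta$-secure code with error $\epsilon$, and let $M$ be uniform
over the message pairs. Fano's inequality gives
$H(M|B^nG_B)\le\epsilon n(R+R')+1$. By \eqref{eq:security}, the state of
$ME^nG_B$ is within trace distance $\delta$ of $\rho_M\otimes\theta_{E^nG_B}$.
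At this distance, the conditional entropies of $M$ differ by at most
$2\delta\log|M|+2$ \cite[Lemma 2]{Winter}. Therefore,
\begin{align}
(1-\epsilon-2\delta)\,n(R+R')-3\le I(M;B^nG_B)-I(M;E^nG_B).
\label{eq:fano}
\end{align}
We use the telescoping argument of \cite{CK}, with quantum conditioning as in
\cite{SSW,BO}. Setting $T_i=G_BB^{i-1}E_{i+1}^n$, the right-hand side of
\eqref{eq:fano} equals
\begin{align}
\sum_{i=1}^n\Delta_i\,,\qquad\Delta_i=I(M;B_i|T_i)-I(M;E_i|T_i).
\end{align}
The state of $MT_iB_iE_i$ is obtained by applying $\mathcal N$ to a state of
$MT_iA_i$, so $MT_i$ is a valid reference. By the chain rule,
\begin{align}
\Delta_i&=I(MT_i;B_i)-I(MT_i;E_i)+I(T_i;E_i)-I(T_i;B_i)
\le\Itot(\mathcal N)+I(T_i;E_i).
\end{align}
On the other hand, by strong subadditivity,
\begin{align}
\Delta_i\le I(M;B_iE_i|T_i)=I(MT_i;B_iE_i)-I(T_i;B_iE_i)
\le\CEA(\mathcal N)-I(T_i;E_i).
\end{align}
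Adding the two bounds gives
$2\Delta_i\le\Itot(\mathcal N)+\CEA(\mathcal N)$. Divide \eqref{eq:fano} by
$n$, let $n\to\infty$, and then let $\epsilon,\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:example}}
\label{sec:example}
We first give the code, and then show that the inner bound vanishes. The key
estimate is in Section~\ref{sec:hash}. Until the last paragraph of this
section, $\eta\in(0,\frac14]$ is arbitrary.

\subsection{Code Construction}
\label{sec:code}
For each channel use, the resource is a maximally entangled state
$D^{-1/2}\sum_z\ket z\ket z$.

\emph{Encoder:} Alice inserts her share into the key register and a basis state
$\ket x$ into the data register. The outcome $K$ is uniform and independent of
$(x,S,F,J)$, and $G_B$ is left in the complex conjugate of $\ket{e_{S,K}}$.

\emph{Decoder:} If Bob holds $G_B$, he measures it in the conjugate basis and
learns $K$. He sets $\hat X=Y-F(K)$ if $J=0$, and declares an erasure
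otherwise.

\emph{Security:} Let $\tilde X=x$ if $J=1$, and let $\tilde X$ be an erasure
otherwise. The joint state of $EG_B$ is generated from $\tilde X$ by a channel
that does not depend on $x$. Hence, it suffices to keep the message secret from
$\tilde X$.

We have obtained a classical wiretap channel $X\to(\hat X,\tilde X)$. For
uniform $X$,
\begin{align}
I(X;\hat X)-I(X;\tilde X)\ge(1-\eta)\big[(1-\eta)\log q-1\big]-\eta\log q
\ge(1-3\eta)\log q-1 .
\label{eq:rate}
\end{align}
On a discrete memoryless wiretap channel, every rate below the left-hand side
is achievable with a stochastic encoder such that both the maximal error and
$\max_{p_M}I(M;\tilde X^n)$ tend to zero \cite{GCP}. Apply Pinsker's inequality
to the uniform distribution on each pair of messages. It follows that the
distributions of $\tilde X^n$ under any two messages are close in total
variation, uniformly over the pair. This gives \eqref{eq:security}. Thus, every
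excess rate below \eqref{eq:rate} is achievable.

\subsection{Integral Representation}
Let $\phi(w)=w-\ln(1+w)$ for $w>-1$. This function is convex and nonnegative,
with $\phi(0)=0$. We will use the elementary bounds
\begin{align}
\frac{w^2}{2(1+|w|)}\le\phi(w)\le\frac{w^2}{1+w}\,,\qquad\text{and}\qquad
\phi(w)\ge\frac w2\quad\text{for }w\ge3 .
\label{eq:phi}
\end{align}
Given a random Hermitian matrix $W>-1$ with $\EE W=0$, and a random variable
$O$, define
\begin{align}
\Phi(O)=\EE\Tr\phi\big(\EE[W|O]\big)=-\EE\ln\det\big(1+\EE[W|O]\big).
\end{align}
The next lemma is an integrated form of the standard resolvent formula for the
logarithm. It lets us work with the spectrum of a single matrix, in place of
two noncommuting states.

\begin{lemma}
\label{lem:integral}
Consider a state $\sum_zP(z)\ket z\bra z\otimes\rho_G^z$, with marginal
$\sigma$ on $G$. For $v>0$, let $\Phi_v$ be the functional associated with
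\begin{align}
W=(\sigma+v)^{-1/2}(\rho^Z_G-\sigma)(\sigma+v)^{-1/2}.
\label{eq:W}
\end{align}
If $O$ is obtained from $Z$ through a classical channel, then
$I(G;O)\ln2=\int_0^\infty\Phi_v(O)\,dv$.
\end{lemma}

\begin{proof}
Let $\rho^O$ be the state of $G$ given $O$. Then
$1+\EE[W|O]=(\sigma+v)^{-1/2}(\rho^O+v)(\sigma+v)^{-1/2}$, so
\begin{align*}
\Phi_v(O)=\ln\det(1+\sigma/v)-\EE\ln\det(1+\rho^O/v).
\end{align*}
For $\lambda\ge0$, we have
$\int_0^u\ln(1+\lambda/v)\,dv=\lambda(1+\ln u)-\lambda\ln\lambda+o(1)$ as
$u\to\infty$. Sum over the eigenvalues. The terms $1+\ln u$ cancel because all
the states have trace one, leaving $[H(\sigma)-\EE H(\rho^O)]\ln2$.
\end{proof}

\subsection{Hashing with Relative Error}
\label{sec:hash}

\begin{lemma}
\label{lem:hash}
Let $(X,K)$ have an arbitrary distribution $P$ on
$\mathbb Z_q\times\mathbb Z_D$. Let $F$ be an independent, uniformly random
function, and let $Y$ be as in \eqref{eq:Y}. Let $W=W(X,K)>-1$ be Hermitian,
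with $\EE W=0$. Then
\begin{align}
\Phi(F,Y)\le\frac q\eta\sum_{x,k}P(x,k)^2\|W(x,k)\|_2^2 .
\label{eq:crude}
\end{align}
If, in addition, $\kappa:=q\max_kP(k)\le2^{-16}\eta^5$, then
\begin{align}
\Phi(F,Y)\le\Phi(K)+\tfrac\eta2\,\Phi(X,K).
\label{eq:hash}
\end{align}
\end{lemma}

\begin{proof}
We set $W(x,k)=0$ whenever $P(x,k)=0$.

\emph{1) Posterior means.}
Let $\EU$ denote expectation over a uniform pair $(f,y)$. Under $\EU$, the
symbols $x_k=y-f(k)$, $k\in\mathbb Z_D$, are independent and uniform. The
density of $(F,Y)$ with respect to the uniform distribution is
\begin{align}
r=\eta+\sum_ka_k\,,\qquad a_k=(1-\eta)\,q\,P(x_k,k)\in[0,\kappa].
\end{align}
The $a_k$ are independent and $\EU r=1$. Hence $\EU[r|x_k]\le1+\kappa$, and
$\EU r^2\le1+\sum_k\EU a_k^2\le1+\kappa$.

For a Hermitian function $V(X,K)$ of mean zero, write
$\hat V=\EE[V|F=f,Y=y]$. Bayes' rule gives
\begin{align}
r\hat V=\sum_ka_kV(x_k,k).
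\label{eq:bayes}
\end{align}
The means of the summands under $\EU$ add up to $(1-\eta)\EE V=0$. Thus
$r\hat V=\sum_k\xi_k$, where $\xi_k$ is the $k$th summand minus its mean. For
$k\ne l$, we have $\EU\Tr\xi_k\xi_l=0$. We also have
$\EU[a_j\Tr\xi_k\xi_l]=0$ for every $j$, since one of $\xi_k,\xi_l$ is
independent of the other two factors. Therefore,
\begin{align}
\EU\|r\hat V\|_2^2\le N(V)\,,\qquad
\EU\big[r\|r\hat V\|_2^2\big]\le(1+\kappa)N(V)\,,\qquad
N(V):=q\sum_{x,k}P(x,k)^2\|V(x,k)\|_2^2 .
\label{eq:variance}
\end{align}

Set $\alpha=\eta/(2r)\in(0,\frac12]$, so that $\sum_ka_k/r=1-2\alpha$. By
\eqref{eq:bayes}, $1+\hat W\ge2\alpha$. Then \eqref{eq:phi} gives
\begin{align*}
\Phi(F,Y)\le\EU\Big[\frac r{2\alpha}\|\hat W\|_2^2\Big]
=\frac1\eta\,\EU\|r\hat W\|_2^2\le\frac{N(W)}\eta\,,
\end{align*}
which is \eqref{eq:crude}. From now on, assume that
$\kappa\le2^{-16}\eta^5$.

\emph{2) Spectral splitting.}
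Let $L=256/\eta^2$ and $\tau=\eta^2/64$. Write $W=W_0+W_1$, where $W_1(x,k)$ is
the part of $W(x,k)$ on the eigenvalues $w$ with $P(x|k)\,w>L$. Then $W_1\ge0$
and $W_0\ge-1$, so
\begin{align}
\mu:=\EE W_1=-\EE W_0\quad\text{satisfies}\quad0\le\mu\le1 .
\end{align}
The nonzero eigenvalues of $W_1$ exceed $3$. By \eqref{eq:phi},
\begin{align}
\|\mu\|_2^2\le\Tr\mu\le2\,\Phi(X,K).
\label{eq:mu}
\end{align}
Every eigenvalue $w$ of $W_0(x,k)$ satisfies $P(x|k)(1+|w|)\le1+L$, and thus
$P(x|k)\,w^2\le2(1+L)\phi(w)$. Since $qP(k)\le\kappa$, we obtain
$N(W_0)\le2(1+L)\kappa\,\Phi(X,K)$. For the constant function $\mu$, we have
$N(\mu)\le\kappa\|\mu\|_2^2$. Define the centered parts $V_0=W_0+\mu$ and
$V_1=W_1-\mu$. Then $W=V_0+V_1$, and
\begin{align}
N(V_0)\le2N(W_0)+2N(\mu)\le4(L+2)\,\kappa\,\Phi(X,K).
\label{eq:V0}
\end{align}
We will compare both $\Phi(K)$ and $\Phi(F,Y)$ with
\begin{align}
\Lambda=-\ln\det\big(1-(1-\tau)\mu\big).
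\end{align}

\emph{3) Lower bound for the key.}
Since $\phi((1-\tau)w)\le\phi(w)$,
\begin{align}
\Phi(K)\ge-\sum_kP(k)\ln\det\Big(A_k+(1-\tau)\sum_xb_{xk}\Big),
\end{align}
where $A_k=1+(1-\tau)\EE[W_0|K=k]\ge\tau$ and $b_{xk}=P(x|k)W_1(x,k)\ge0$. For
any matrices $A\ge\tau$ and $b\ge0$,
\begin{align*}
\det(A+b)=\det A\,\det(1+b^{1/2}A^{-1}b^{1/2})\le\det A\,\det(1+b/\tau).
\end{align*}
We use this to remove the terms $b_{xk}$ one at a time. Their nonzero
eigenvalues exceed $L$, and $t^{-1}\ln(1+t/\tau)$ is decreasing in $t$. Hence
\begin{align*}
\ln\det(1+b_{xk}/\tau)\le\beta\Tr b_{xk}\,,\qquad
\beta:=\frac{\ln(1+L/\tau)}L\le\frac{\eta^2}{256}\ln\frac{2^{15}}{\eta^4}\le\frac\eta{16}\,.
\end{align*}
Now, $\sum_{x,k}P(k)b_{xk}=\mu$, and $\sum_kP(k)\ln\det A_k\le-\Lambda$ by the
concavity of $\ln\det$. It follows that
\begin{align}
\Phi(K)\ge\Lambda-\beta\Tr\mu .
\label{eq:eve}
\end{align}

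\emph{4) Upper bound for the ciphertext.}
Fix $(f,y)$, and let $w_0=\alpha-1$. Define $\phi_\alpha$ to equal $\phi$ on
$[w_0,\infty)$, and to follow the tangent line at $w_0$ on $(-\infty,w_0)$.
This function is convex on $\mathbb R$, and $\phi_\alpha(w)\le w^2/\alpha$. For
$w\ge w_0$, this is \eqref{eq:phi}. For $w<w_0$, we have
$\alpha\phi_\alpha(w)\le w_0^2+w_0(w-w_0)\le w^2$.

Recall that $\hat W=\hat V_0+\hat V_1\ge w_0$. The trace of a convex function
is convex on Hermitian matrices, so
\begin{align}
\Tr\phi(\hat W)\le(1-\alpha)\Tr\phi_\alpha\Big(\frac{\hat V_1}{1-\alpha}\Big)
+\alpha\Tr\phi_\alpha\Big(\frac{\hat V_0}\alpha\Big).
\label{eq:split}
\end{align}
The second term is at most $\alpha^{-2}\|\hat V_0\|_2^2$. As for the first
term, \eqref{eq:bayes} and $V_1\ge-\mu$ give
\begin{align*}
\frac{\hat V_1}{1-\alpha}\ge-\frac{1-2\alpha}{1-\alpha}\,\mu\ge-(1-\alpha)\mu\ge w_0 .
\end{align*}
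Thus $\phi_\alpha$ may be replaced by $\phi$ there. By the monotonicity of
$\ln\det$, the first term is at most
$\Tr\hat V_1-\ln\det(1-(1-\alpha)\mu)$. Every eigenvalue $t\in[0,1]$ of $\mu$
satisfies
\begin{align*}
\ln\frac{1-t+\tau t}{1-t+\alpha t}\le\frac{\tau t}{1-t+\alpha t}\le\frac{\tau t}\alpha\,.
\end{align*}
Substituting $\alpha=\eta/(2r)$, we find that \eqref{eq:split} implies
\begin{align}
\Tr\phi(\hat W)\le\Tr\hat V_1+\Lambda+\frac{2\tau r}\eta\Tr\mu
+\frac4{\eta^2}\|r\hat V_0\|_2^2 .
\end{align}
Multiply by $r$ and apply $\EU$. The first term vanishes, as $\EE V_1=0$. By
\eqref{eq:variance} and $\EU r^2\le1+\kappa\le2$,
\begin{align}
\Phi(F,Y)\le\Lambda+\frac{4\tau}\eta\Tr\mu+\frac8{\eta^2}N(V_0).
\label{eq:bob}
\end{align}

Finally, subtract \eqref{eq:eve} from \eqref{eq:bob}, and use \eqref{eq:mu} and
\eqref{eq:V0}:
\begin{align*}
\Phi(F,Y)-\Phi(K)\le\Big[2\beta+\frac{8\tau}\eta+\frac{32(L+2)\kappa}{\eta^2}\Big]\Phi(X,K)
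\le\Big[\frac\eta8+\frac\eta8+\frac\eta4\Big]\Phi(X,K).
\end{align*}
This proves \eqref{eq:hash}.
\end{proof}

\subsection{Averaging over the Basis}
For most bases, the key is spread enough for \eqref{eq:hash} to apply. The
remaining bases are rare, but we must still bound their contribution in
relative terms.

\begin{lemma}
\label{lem:single}
The channel $\mathcal M_{q,\eta}$ satisfies $I(G;B)\le I(G;E)$ for every input
state $\rho_{GA}$.
\end{lemma}

\begin{proof}
Fix $\rho_{GA}$ and $v>0$. Given $S=s$, let $P_s$ be the distribution of
$Z=(X,K)$, let $W_s$ be the matrix \eqref{eq:W}, and let $\Phi_s$ be its
functional. The marginal $\sigma=\rho_G$ does not depend on $s$.

Call $s$ \emph{bad} if $\max_kP_s(k)>16(\ln D)/D$. If $s$ is not bad, then
\eqref{eq:hash} holds for $\Phi_s$, by \eqref{eq:D}.

For fixed $k$, the function $s\mapsto DP_s(k)$ is a quadratic form whose matrix
is the real part of a density matrix. It is therefore a convex combination of
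functions $(u\cdot s)^2$, with real unit vectors $u$. If $g$ is an independent
standard Gaussian variable, then
\begin{align*}
\EE\,e^{(u\cdot S)^2/4}=\EE\,e^{g\,(u\cdot S)/\sqrt2}\le\EE\,e^{g^2/4}=\sqrt2 .
\end{align*}
By convexity, $\EE\,e^{DP_S(k)/4}\le\sqrt2$. Markov's inequality and the union
bound now give
\begin{align}
\Pr(S\text{ is bad})\le\sqrt2\,D^{-3}.
\label{eq:bad}
\end{align}

Next, let $Q(s)=\sum_{x,k}\|P_s(x,k)W_s(x,k)\|_2^2$. We have
\begin{align}
P_s(x,k)W_s(x,k)=(\sigma+v)^{-1/2}
\big[\bra{x,e_{s,k}}\rho_{GA}\ket{x,e_{s,k}}-P_s(x,k)\,\sigma\big](\sigma+v)^{-1/2}.
\label{eq:poly}
\end{align}
Both operators in the bracket lie between $0$ and $\sigma$, so \eqref{eq:poly}
has operator norm at most one. Hence $P_s(x,k)(1+|w|)\le2$ for every eigenvalue
$w$ of $W_s(x,k)$, and \eqref{eq:phi} gives $Q(s)\le4\Phi_s(X,K)$.

As a function of $s$, the matrix \eqref{eq:poly} is a linear combination of the
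orthonormal functions $1$ and $s_zs_{z'}$, $z<z'$. There are at most $D^2$ of
them. By the Cauchy--Schwarz inequality and Parseval's identity, every $s$
satisfies
\begin{align}
Q(s)\le D^2\,\EE Q(S)\le4D^2\,\EE\Phi_S(X,K).
\label{eq:Q}
\end{align}
By \eqref{eq:crude}, \eqref{eq:bad} and \eqref{eq:Q}, the bad bases contribute
at most
\begin{align*}
\frac{4\sqrt2\,q}{\eta D}\,\EE\Phi_S(X,K)\le\frac\eta2\,\EE\Phi_S(X,K)
\end{align*}
to $\EE\Phi_S(F,Y)$. Since $\Phi_s$ is nonnegative, adding the other bases
yields
$\EE\Phi_S(F,Y)\le\EE\Phi_S(K)+\eta\,\EE\Phi_S(X,K)$.
Integrating over $v$, Lemma~\ref{lem:integral} gives
\begin{align}
I(G;FY|S)\le I(G;K|S)+\eta\,I(G;XK|S).
\end{align}
Finally, $S$ is independent of $G$, and $(F,J)$ is independent of $(G,S,X,K)$.
Thus,
\begin{align*}
I(G;B)=(1-\eta)I(G;FY|S)\le(1-\eta)I(G;K|S)+\eta\,I(G;XK|S)=I(G;E).
\end{align*}
This proves the lemma.
\end{proof}

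\subsection{Regularization}

\begin{lemma}
\label{lem:additive}
For measurement channels,
$\Itot(\mathcal N_1\otimes\mathcal N_2)=\Itot(\mathcal N_1)+\Itot(\mathcal N_2)$.
\end{lemma}

\begin{proof}
Product inputs give the lower bound. For any input state,
\begin{align*}
I(G;B_1B_2)-I(G;E_1E_2)
=\big[I(G;B_1|E_2)-I(G;E_1|E_2)\big]+\big[I(G;B_2|B_1)-I(G;E_2|B_1)\big].
\end{align*}
Since $E_2$ is classical, the first bracket is an average of
$I(G;B_1)-I(G;E_1)$ over the conditional states of $GA_1$. It is thus at most
$\Itot(\mathcal N_1)$. Likewise, the second bracket is at most
$\Itot(\mathcal N_2)$.
\end{proof}

By Lemmas~\ref{lem:single} and~\ref{lem:additive},
\begin{align}
\Itot(\mathcal M_{q,\eta}^{\otimes n})=0\qquad\text{for all }n\ge1\text{ and }\eta\in(0,\tfrac14].
\label{eq:zero}
\end{align}

Now set $\eta=1/\log q$. Then \eqref{eq:zero} gives \eqref{eq:zeroregion}, and
\eqref{eq:rate} gives the first inclusion in \eqref{eq:sandwich}. For the last
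inclusion, consider a code for the passive model. Repeat the derivation of
\eqref{eq:fano} for the guaranteed message alone, without $G_B$. This gives
$(1-\epsilon-2\delta)nR-3\le\Itot(\mathcal M^{\otimes n})=0$, so every
achievable pair has $R=0$. Furthermore, $(G_B,S^n,F^n,J^n)$ is independent of
the messages, and the rest of Bob's output consists of at most $n$ symbols from
$\mathbb Z_q$. Hence $I(M;B^nG_B)\le n\log q$, and Fano's inequality gives
$R'\le\log q$. \qed

\section{Proof of Theorem~\ref{thm:quantum}}
\label{sec:quantum}
\subsection{Code Construction}
For $\mathcal P$, Alice shares a maximally entangled state for each of the
three input registers. She encodes one of $q^2$ messages by applying a
Heisenberg--Weyl operator $\Sigma_X^a\Sigma_Z^b$ to her data share. Bob
measures his key shares in the conjugate bases and learns $K_1$ and $K_2$. He
then undoes the pad and decodes as in superdense coding. If Eve intercepts
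$G_B$, its data share is maximally mixed and independent of everything else she
holds. The remaining systems do not involve the message, so secrecy is perfect.

For $\mathcal U$, Alice shares a maximally entangled state for the first key
register only. She prepares the second key register in the maximally mixed
state, and the data register in $\ket{m'}$, $m'\in\mathbb Z_q$. Given $\Omega$,
the output is the uniform mixture over $k_2$ of the pure states
\begin{align}
\frac1{\sqrt D}\sum_{k_1}\ket{m'+F_1(k_1)}_B\otimes\ket{k_1,k_2}_E
\otimes\ket{\bar e_{S_1,k_1}}_{G_B}\,,
\end{align}
where the bar denotes complex conjugation. Here, $\Sigma_Z^{F_2(k_2)}$
contributes only a global phase. Bob learns $k_1$ from $G_B$, measures the data
register, and recovers $m'$. Changing the message amounts to a unitary on Bob's
data register, so the state of $EG_B$ does not depend on $m'$.

\subsection{Reduction to the Measured Pad Channel}
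The two channels have the same marginal for Bob, and Eve's output under
$\mathcal P$ is obtained by measuring her output under $\mathcal U$. Thus
$\Itot^\infty(\mathcal U)\le\Itot^\infty(\mathcal P)$. To bound the latter, we
simulate the channel by teleportation, following \cite{BDSW}.

Fix an input state $\rho_{GA^n}$ for $\mathcal P^{\otimes n}$. For each channel
use, append a maximally entangled pair of dimension $q$, and perform a Bell
measurement on the data register and one half of the pair. Label the outcome
$(X_1,X_2)$ so that the teleportation correction on the other half is
$\Sigma_X^{X_1}\Sigma_Z^{X_2}$. Applying
\begin{align}
\Sigma_X^{X_1+F_1(K_1)}\,\Sigma_Z^{X_2+F_2(K_2)}
\label{eq:correction}
\end{align}
to that half reproduces Bob's data register, jointly with $G$ and $\Omega$.

Let $T$ denote the $n$ unmeasured halves, before any correction. Let
$\mathbf K$ denote the $2n$ keys, and $\mathbf Y^\circ$ the $2n$ exponents in
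\eqref{eq:correction}. When the Bell outcomes are traced out, $T$ is in a
product state with $(G,\Omega^n,\mathbf K)$. By data processing,
\begin{align}
I(G;B^n)\le I(G;T\Omega^n\mathbf Y^\circ)=I(G;\Omega^n\mathbf Y^\circ|T)
\le I(GT;\Omega^n\mathbf Y^\circ).
\label{eq:tele}
\end{align}

Now view each Bell outcome $X_j$, together with its key register, as an input
to $\mathcal M_{q,\eta}$. This gives $2n$ uses of that channel, with reference
$GT$. Denote their outputs by $\tilde B$ and $\tilde E$. For each use, let
$C=Y^\circ-Y$ if $J=0$, and $C=Y^\circ$ if $J=1$. Since
$\Pr(C\ne0)\le2\eta\le\frac12$, we have $H(C)\le h(2\eta)+2\eta\log q$. The
pair $(\Omega^n,\mathbf Y^\circ)$ is a function of $\tilde B$ and the $2n$
classical variables $C$. Therefore,
\begin{align}
I(GT;\Omega^n\mathbf Y^\circ)\le I(GT;\tilde B)+2n\big[h(2\eta)+2\eta\log q\big].
\label{eq:denoise}
\end{align}
Apart from $(\Omega^n,\mathbf K)$ and the independent bits $J$, the output
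$\tilde E$ contains $2n\eta$ data symbols on average. Thus, by \eqref{eq:zero},
\begin{align}
I(GT;\tilde B)\le I(GT;\tilde E)\le I(GT;\Omega^n\mathbf K)+2n\eta\log q
=I(G;E^n)+2n\eta\log q .
\label{eq:last}
\end{align}
Combining \eqref{eq:tele}--\eqref{eq:last} gives
$\Itot^\infty(\mathcal P)\le2h(2\eta)+6\eta\log q$. Since $h(t)\le2\sqrt t$ and
$\eta=1/\log^2q$, this is at most $12/\log q$. \qed

\section{Summary and Discussion}
We have bounded the total rate that the interception region of \cite{LP2} can
miss. No code goes beyond the midpoint \eqref{eq:midpoint}. The measured pad
channel reaches it up to $O(\log\log d)$ bits, while the region and its
regularization are trivial. In particular, the assumption of a degraded channel
cannot be dropped from the capacity formula in \cite{LP1}. It cannot be dropped
from the formula in \cite{QSW} either, even after regularization.

The example also explains the loss. With uniform data, our ensemble achieves
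the rate $I(X;B|G_B)-I(X;E|G_B)$. The inner bound, evaluated with the reference
$XG_B$, subtracts the further term $I(G_B;E)-I(G_B;B)=\log D$. That is, it
charges Alice for Eve's knowledge of the key. This knowledge is harmless,
because Eve never sees the ciphertext. For a degraded channel, the extra term
is never positive.

Several questions remain. Over all channels, the worst-case gap lies between
$(\frac23-o(1))\log d$ and $\log d$, and we have not determined the constant.
For the channels with quantum outputs, we have shown that the regularized rate
tends to zero as $d$ grows, but not that it vanishes. We do not know whether an
isometric channel can have $\Itot^\infty=0<\Ctot$. Finally, the outputs of our
channels describe a random basis and a random function, so their dimensions are
much larger than that of the input. Small examples would be of interest.

\end{document}
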